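# Smooth optimal values give smooth solutions for almost every linear perturbation, with an application to bilevel set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Second order conditions for bilevel set optimization problems are often stated under smoothness assumptions on a support function or an optimal value function. We determine what such assumptions imply for the lower level solutions. Let the lower level problem have a parameter in $\mathbb R^n$, nonempty and locally uniformly bounded feasible sets in $\mathbb R^m$, and finite optimal values. No continuity, convexity or constraint qualification is required. For almost every linear perturbation of its objective, the following holds at all parameters simultaneously: wherever the optimal value has a polynomial approximation of order $k>n$, there is at most one solution, and the solution mapping has polynomial approximations of every order $s<(k-n)/2$. The perturbations that are exceptional for order $s$ form a set of Hausdorff dimension at most $m-1+(n+s)/(k-s)$. Both exponents are sharp. In contrast, we construct a convex-valued mapping whose support function is entire in the parameter and which has no $C^1$ parametrization. For almost every perturbation, we also obtain no-gap second order optimality conditions for bilevel problems with $C^2$ upper level data. They apply at points where the localized lower level value has an approximation of order $k>n+4$ and the competing values have second order expansions.

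**Keywords** Bilevel optimization · Set valued mappings · Support function · Optimal value function · Smooth selection · Second order approximation · Hausdorff dimension

**Mathematics Subject Classification** 90C31 · 49J53 · 90C46 · 54C65 · 26B25

## 1 Introduction

Dien and Sach [13] obtained second order conditions for problems with inclusion constraints by differentiating the support function of the constraint mapping. Dempe and Gadhi [11] carried this approach to bilevel problems. They assume that the support functions and the lower level optimal value admit approximations in the sense of [1], and they assume neither convexity nor uniqueness in the lower level. Mehlitz and Zemkoho [19] derived conditions in terms of the initial data for linear and for strongly stable lower levels. Second order conditions for generalized equation constraints are given in [5].

The approach of [11, 13] raises a basic question. Its assumptions concern optimal *values*, while the feasible set of a bilevel problem consists of optimal *solutions*. How much does smoothness of the values say about the solutions?

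Sensitivity analysis goes in the other direction: smooth data and nondegeneracy give smooth solutions, and hence smooth values [8]. For smooth programs and a fixed parameter, nondegeneracy holds for almost every perturbation [20]. Jiang, He, Hong and Zhang [17] show that it then holds at almost every parameter, and that in general no small perturbation makes it hold at every parameter. The distinction matters, since the leader's optimal decision may lie in the null set that is left out. Without any regularity, even $C^\infty$ bilevel problems can be extremely irregular [7].

We consider the optimistic bilevel problem

$$(P_p):\qquad \text{Minimize } f(x,y)\quad\text{subject to}\quad F(x,y)\le 0,\ \ y\in S(x,p),$$

where $x\in\mathbb R^n$, and $S(x,p)\subset\mathbb R^m$ is the solution set of

$$\underset{y}{\text{Minimize}}\ \ g(x,y)-\langle p,y\rangle\quad\text{subject to}\quad 0\in G(x,y).$$

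Here $G$ is a set valued mapping and $p\in\mathbb R^m$ is a fixed perturbation. Let $V(x,p)$ be the optimal value. For $g=0$, the function $-V$ is the support function of the lower level feasible set.

Our main result, Theorem 3.2, assumes only that the feasible sets are nonempty and locally uniformly bounded and that $V$ is finite. Let $0\le s<k$, and let $p$ lie outside an exceptional set of dimension at most

$$m-1+\frac{n+s}{k-s}.$$

Then, at **every** $\bar x$ where $V(\cdot,p)$ has an approximation of order $k$, there is a polynomial mapping $\pi$ such that

$$|y-\pi(x)|\le C\Big(|x-\bar x|^{\sigma}+\big(g(x,y)-\langle p,y\rangle-V(x,p)\big)^{\sigma/k}\Big)$$

for some $\sigma>s$, all $x$ near $\bar x$ and all feasible $y$. This one inequality gives uniqueness, a Taylor expansion of the solution mapping, and an error bound. The exceptional set is null if $s<(k-n)/2$. The dimension bound cannot be lowered, and for $s>(k-n)/2$ the exceptional set can have positive measure (Theorem 4.1).

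For a single $x$, it is classical that uniqueness fails only for a set of $p$ of dimension at most $m-1$ [2]. The union of these sets over $x$ can be the whole space, as a rotating segment shows. Our theorem says that this cannot happen at parameters where the value is smooth enough.

The result also bears on selections of convex-valued mappings. Lipschitz mappings with compact convex values have Lipschitz parametrizations [3]. Cannarsa and Wolenski [10] point to the difficulty of deciding which mappings have smooth ones. Generalized Steiner points give differentiable selections [12], but they are averages and do not in general solve an optimization problem. General criteria for the existence of smooth selections are given in [15, 18].

We show that a $C^k$ support function with $k>n$ makes the *exposed* points depend regularly on the parameter, for almost every exposing direction (Corollary 3.4). The remaining directions cannot be ignored: even an entire support function gives neither a $C^1$ parametrization nor a twice differentiable selection through each point (Theorem 4.2).

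The proofs use three classical ideas. Mixed regularity is deduced from separate regularity through polynomial approximation, as in Bernstein [6]. Exceptional values are counted cube by cube, as in Yomdin's proof of the Morse–Sard theorem [22]. The sharpness example adapts Whitney's Cantor set construction [21].

Section 2 collects notation and known facts. Section 3 proves the main theorem, Section 4 shows that it is sharp, and Section 5 applies it to $(P_p)$.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $B(x,r)=x+r\mathbb B$, and $\dim$ for Hausdorff dimension. For real $k>0$, the class $C^k$ consists of the functions with $\lfloor k\rfloor$ continuous derivatives, those of highest order being locally Hölder with exponent $k-\lfloor k\rfloor$.

Let $\Omega\subset\mathbb R^n$ be open, and put $Y(x):=\{y:0\in G(x,y)\}$. Throughout, we assume:

**(H)** Each $Y(x)$, $x\in\Omega$, is nonempty, and $Y$ is uniformly bounded on compact subsets of $\Omega$. The function $g(x,\cdot)$ is real valued and bounded below on $Y(x)$.

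Define

$$V(x,p):=\inf_{y\in Y(x)}\big(g(x,y)-\langle p,y\rangle\big),\qquad u:=-V,$$

and let $\gamma(x,y,p):=g(x,y)-\langle p,y\rangle-V(x,p)$ be the optimality gap of $y\in Y(x)$. The function $u(x,\cdot)$ is convex, and it is $R$-Lipschitz if $Y(x)\subset R\mathbb B$. Its subdifferential is denoted by $\partial u(x,\cdot)$. By definition,

$$u(x,q)\ge u(x,p)+\langle y,q-p\rangle-\gamma(x,y,p)\qquad\text{for } y\in Y(x),\ q\in\mathbb R^m. \tag{2.1}$$

In particular, $S(x,p)\subset\partial u(x,p)$.

For a mapping $H$ with nonempty compact convex values, the support function is $h_H(x,p):=\max_{y\in H(x)}\langle p,y\rangle$. In the notation of [11], it equals $-C_H(-p,x)$.

**Definition 2.1** A function $\varphi$ has an *approximation of order $k$* at $\bar x$ if there is a polynomial $T$ of degree less than $k$ with $\varphi(x)=T(x)+O(|x-\bar x|^k)$ near $\bar x$.

**Remark 2.2** A second order approximation $(A,B)$ in the sense of [1, 11], with $A$ a singleton and $B$ bounded, gives an approximation of order $2$. A $C^k$ function has approximations of order $k$ with locally uniform constants.

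Let $\Pi_\nu$ be the space of polynomials on $\mathbb R^n$ of degree at most $\nu$.

**Proposition 2.3** *The following classical statements hold.*

1. *If $T\in\Pi_\nu$ and $|T|\le\delta$ on $B(x,r)$, then $|D^\alpha T|\le C(n,\nu,A)\,\delta\, r^{-|\alpha|}$ on $B(x,Ar)$.*
2. *Let $X$ be a closed cube and $N=\dim\Pi_\nu$. There are nodes $x_1,\dots,x_N\in X$ whose Lagrange polynomials $\ell_i\in\Pi_\nu$ satisfy $|\ell_i|\le1$ on $X$.*
3. [9] *Let $\sigma>0$ be a noninteger. A function with approximations of order $\sigma$ at all points of an open set, with locally uniform constants and radii, is of class $C^\sigma$ there.*
4. [4, 6] *If a function is real analytic near a closed cube, its uniform distance from $\Pi_\nu$ on the cube decays geometrically in $\nu$. Conversely, such decay implies analyticity in the interior of the cube.*
5. *Divide a cube of side $\rho$ in $\mathbb R^m$ into $b^m$ equal subcubes, and let $A$ be a convex subset of the cube. At most $C_0b^{m-1}$ subcubes contain a point within distance $2\rho/b$ of the boundary of $A$. The constant $C_0\ge2$ depends only on $m$.*

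Statement 1 is the equivalence of norms on $\Pi_\nu$. For statement 2, maximize the modulus of the Vandermonde determinant. Statement 5 follows from Steiner's formula and the monotonicity of the surface area of convex bodies.

## 3 Approximations of the solution mapping

The first lemma transfers polynomial approximability from $u$ to $\partial u$. The set $P$ in it is arbitrary. This will allow the base point $\bar x$ to depend on $p$.

**Lemma 3.1** *Let $X\subset\mathbb R^n$ be a closed cube, and let $u(x,\cdot)$ be convex and $R$-Lipschitz on $\mathbb R^m$ for each $x\in X$. Let $P$ be a subset of a half-open unit cube of $\mathbb R^m$, let $a,L,\eta\in(0,1]$, and put $N=\dim\Pi_\nu$. Suppose that for each $p\in P$ there is $T\in\Pi_\nu$ with $|u(\cdot,p)-T|\le aL$ on $X$.*

*Then there is a set $E$, covered by at most $Ca^{-1}L^{1-m-\eta}$ cubes of side $CL$, with the following property. For every $p\in P\setminus E$ there is $\pi\in(\Pi_\nu)^m$ such that*

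$$\partial u(x,q)\subset\pi(x)+CNa\,\mathbb B\qquad\text{for all }x\in X,\ |q-p|\le L. \tag{3.1}$$

*The constant $C$ depends only on $m$, $R$ and $\eta$.*

*Proof* Take the nodes of Proposition 2.3(2). Interpolation reproduces polynomials, so

$$\Big|u(x,p)-\sum_i\ell_i(x)u(x_i,p)\Big|\le(N+1)aL\qquad\text{for }x\in X,\ p\in P. \tag{3.2}$$

Put $c(q):=N^{-1}\sum_iu(x_i,q)$. This function is convex and $R$-Lipschitz.

Fix an integer $b\ge2$ with $C_0\le b^\eta$. The cubes of generation $j$ are the half-open cubes of side $b^{-j}$ obtained by subdividing the unit cube. Let $J$ be the largest integer with $b^{-J}\ge L$.

*Step 1: flat cubes.* Call a cube $Q$ with centre $p_Q$ and side $\rho$ *flat* if

$$\sum_{l=1}^m\big[c(p_Q+m\rho e_l)+c(p_Q-m\rho e_l)-2c(p_Q)\big]\le a\rho,$$

where $e_1,\dots,e_m$ are the unit vectors. Each bracket is nonnegative.

Along a row of cubes in direction $e_l$, the $l$-th brackets form $m$ telescoping sums, each at most $2Rm\rho$. There are $\rho^{1-m}$ rows in each direction. Hence the number of nonflat cubes of side $\rho$ is at most

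$$2Rm^3a^{-1}\rho^{1-m}. \tag{3.3}$$

*Step 2: an affine model on a flat cube.* Let $Q$ be flat, with $\rho\ge L$. Choose $y_i\in\partial u(x_i,p_Q)$ and put

$$D_i(q):=u(x_i,q)-u(x_i,p_Q)-\langle y_i,q-p_Q\rangle\ge0.$$

Flatness gives $\sum_iD_i\le Na\rho$ at the points $p_Q\pm m\rho e_l$. Their convex hull contains $Q$, so the same bound holds on $Q$. Define

$$\pi(x):=\sum_i\ell_i(x)y_i,\qquad v_x(q):=u(x,q)-\sum_i\ell_i(x)u(x_i,p_Q)-\langle\pi(x),q-p_Q\rangle .$$

By (3.2), we have $|v_x|\le\delta:=3Na\rho$ on $P\cap Q$. Since $v_x$ is convex, $v_x\le\delta$ on $\operatorname{co}(P\cap Q)$.

Suppose now that $p\in P\cap Q$ and $B(p,t)\subset\operatorname{co}(P\cap Q)$. For $q\in B(p,t)$,

$$-3\delta\le 2v_x(p)-v_x(2p-q)\le v_x(q)\le\delta.$$

Thus all subgradients of $v_x$ on $B(p,t/2)$ have norm at most $8\delta/t$.

*Step 3: counting.* Call $p\in P$ *settled* if, for some $j<J$, the cube $Q$ of generation $j$ containing $p$ is flat and

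$$B(p,2b^{-j-1})\subset\operatorname{co}(P\cap Q).$$

Since $b^{-j-1}\ge L$, Step 2 shows that (3.1) holds at a settled point, with the bound $12bNa$.

Let $E$ be the set of unsettled points of $P$, and let $n_j$ be the number of cubes of generation $j$ that meet $E$. Let $j<J$. By Proposition 2.3(5), a flat cube of generation $j$ has at most $C_0b^{m-1}$ children meeting $E$. A nonflat cube has $b^m$ children. By (3.3),

$$n_{j+1}\le C_0b^{m-1}n_j+2Rm^3b^m\,a^{-1}b^{j(m-1)}.$$

Since $n_0\le1\le a^{-1}$ and $C_0\ge2$, it follows that

$$n_J\le Ca^{-1}C_0^{\,J}b^{J(m-1)}\le Ca^{-1}L^{1-m-\eta}.$$

The cubes of generation $J$ have side less than $bL$. □

**Theorem 3.2** *Assume (H), and let $0\le s<k$. There is a set $\mathcal N(k,s)\subset\mathbb R^m$ with*

$$\dim\mathcal N(k,s)\le m-1+\frac{n+s}{k-s}$$

*such that, for each $p\notin\mathcal N(k,s)$, the following statements hold with some noninteger $\sigma\in(s,k)$.*

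1. *Let $\bar x\in\Omega$ be any point at which $V(\cdot,p)$ has an approximation of order $k$. Then there are a polynomial mapping $\pi$ of degree less than $\sigma$ and a constant $C$ such that*
$$|y-\pi(x)|\le C\big(|x-\bar x|^\sigma+\gamma(x,y,p)^{\sigma/k}\big) \tag{3.4}$$
*for all $x$ near $\bar x$ and all $y\in Y(x)$. In particular, $S(\bar x,p)\subset\{\pi(\bar x)\}$.*

2. *Let $V(\cdot,p)$ be of class $C^k$ on an open set $U\subset\Omega$. Then $y_p(x):=-\nabla_pV(x,p)$ exists for every $x\in U$, and $y_p\in C^\sigma(U)$. On each compact subset of $U$ there is $c>0$ with*
$$\gamma(x,y,p)\ge c\,|y-y_p(x)|^{k/\sigma}\qquad\text{for all }y\in Y(x).$$

3. *In statement 1, suppose that $V(\cdot,q)$ has an approximation $T_q$ of order $k$ at $\bar x$ for all $q$ near $p$, with a common constant and a common radius. Then, for $|\alpha|<\sigma$, the function $q\mapsto D^\alpha T_q(\bar x)$ is differentiable at $p$, with gradient $-D^\alpha\pi(\bar x)$.*

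*The set $\mathcal N(k,s)$ has Lebesgue measure zero if $s<(k-n)/2$.*

*Proof* Fix a noninteger $\sigma\in(s,k)$ and $\eta\in(0,1]$.

*Step 1: the exceptional set.* Fix a closed cube $X_0\subset\Omega$ with rational vertices, a half-open unit cube $P_0$ of the integer grid of $\mathbb R^m$, and $M\in\mathbb N$. Let $Z$ be the set of pairs $(\bar x,p)\in X_0\times P_0$ for which some polynomial $T$ of degree less than $k$ satisfies

$$|u(x,p)-T(x)|\le M|x-\bar x|^k\qquad\text{for }x\in\Omega,\ |x-\bar x|\le1/M.$$

Let $r=r_j:=2^{-j}$, with $j$ large. Cover $X_0$ by $O(r^{-n})$ closed cubes $X'$ of side $r$. For each of them, let $X$ be the concentric cube of side $3r$, and put

$$P:=\{p:(\bar x,p)\in Z\text{ for some }\bar x\in X'\}.$$

For $p\in P$, the function $u(\cdot,p)$ is within $C_1r^k$ of a polynomial of degree less than $k$ on $X$. Here $C_1$ depends only on $M,n,k$. Apply Lemma 3.1 with

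$$a=C_1r^\sigma,\qquad L=r^{k-\sigma}.$$

Let $E_j$ be the union, over all $X'$, of the resulting exceptional sets. It is covered by $O(r^{-n-\sigma}L^{1-m-\eta})$ cubes of side $O(L)$. The series $\sum_j r^{-n-\sigma}L^{1-m-\eta+t}$ converges whenever

$$t>m-1+\eta+\frac{n+\sigma}{k-\sigma}.$$

For such $t$, the set $\limsup_jE_j$ has zero $t$-dimensional Hausdorff measure.

Let $\mathcal N_{\sigma,\eta}$ be the union of these upper limits over the countably many choices of $X_0,P_0,M$. Choose nonintegers $\sigma_i\downarrow s$ in $(s,k)$ and numbers $\eta_i\downarrow0$, and put

$$\mathcal N(k,s):=\bigcap_i\mathcal N_{\sigma_i,\eta_i}.$$

This set satisfies the dimension bound. If $s<(k-n)/2$, the bound is less than $m$.

From now on, $p\notin\mathcal N_{\sigma,\eta}$ for one of the pairs $(\sigma,\eta)=(\sigma_i,\eta_i)$.

*Step 2: a single polynomial.* Let $V(\cdot,p)$ have an approximation of order $k$ at $\bar x$. Then $(\bar x,p)\in Z$ for suitable $X_0,P_0,M$, and $p\notin E_j$ for all $j\ge j_0$. For these $j$, Lemma 3.1 gives polynomial mappings $\pi_j$ of degree less than $k$ with

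$$\partial u(x,q)\subset\pi_j(x)+Cr_j^\sigma\mathbb B\qquad\text{for }|x-\bar x|\le r_j,\ |q-p|\le r_j^{k-\sigma}.$$

The subdifferentials are nonempty and uniformly bounded. Hence $\pi_{j_0}$ is bounded on $B(\bar x,r_{j_0})$, and $|\pi_j-\pi_{j+1}|\le Cr_j^\sigma$ on $B(\bar x,r_{j+1})$. Proposition 2.3(1) gives

$$|D^\alpha(\pi_j-\pi_{j+1})(\bar x)|\le Cr_j^{\sigma-|\alpha|}.$$

For $|\alpha|<\sigma$, the coefficients $D^\alpha\pi_j(\bar x)$ therefore converge, with error $O(r_j^{\sigma-|\alpha|})$. For $|\alpha|>\sigma$, they are $O(r_j^{\sigma-|\alpha|})$.

Let $\pi$ be the polynomial mapping of degree less than $\sigma$ with the limiting coefficients. Then $|\pi_j-\pi|\le Cr_j^\sigma$ on $B(\bar x,r_j)$. So there is $r_*>0$ such that, for all $0<r\le r_*$,

$$\partial u(x,q)\subset\pi(x)+Cr^\sigma\mathbb B\qquad\text{for }|x-\bar x|\le r,\ |q-p|\le r^{k-\sigma}. \tag{3.5}$$

For the fixed $p$, the constants $C$ and $r_*$ depend on $\bar x$ only through $X_0$ and $M$. Integrating (3.5) along a segment, we get, for the same $x$ and $q$,

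$$|u(x,q)-u(x,p)-\langle\pi(x),q-p\rangle|\le Cr^\sigma|q-p|. \tag{3.6}$$

*Step 3: statement 1.* Let $y\in Y(x)$ and $\gamma=\gamma(x,y,p)$. Apply (2.1) and (3.6) with $q=p+r^{k-\sigma}e$, where $|e|=1$. Maximizing over $e$ gives

$$|y-\pi(x)|\le Cr^\sigma+\gamma\, r^{\sigma-k}\qquad\text{whenever }|x-\bar x|\le r\le r_*,\ r>0 .$$

If $\gamma\le r_*^k$, choose $r=\max\{|x-\bar x|,\gamma^{1/k}\}$, or let $r\to0$ if this maximum is zero. This proves (3.4). If $\gamma>r_*^k$, then (3.4) follows from the boundedness of $Y$ and $\pi$ near $\bar x$.

*Step 4: statement 2.* Letting $r\to0$ in (3.5) gives $\partial u(\bar x,p)=\{\pi(\bar x)\}$. So $y_p$ is defined on $U$.

For a rational cube $X_0\subset U$, one value of $M$ serves for all $\bar x\in X_0$. By (3.5), the mapping $y_p$ has approximations of order $\sigma$ with uniform constants on $X_0$. Proposition 2.3(3) gives $y_p\in C^\sigma(U)$. The growth estimate is (3.4) with $x=\bar x$.

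*Step 5: statement 3.* Given $q\ne p$ near $p$, put $r=|q-p|^{1/(k-\sigma)}$. By (3.6), the polynomial $T_q-T_p+\langle\pi,q-p\rangle$ is $O(r^k)$ on $B(\bar x,r)$. Its derivative of order $\alpha$ at $\bar x$ is therefore

$$O(r^{k-|\alpha|})=|q-p|\,O(r^{\sigma-|\alpha|}).$$

This is $o(|q-p|)$ for $|\alpha|<\sigma$. □

A single null set serves for all $s<(k-n)/2$: take the union of the sets $\mathcal N(k,s)$ over rational $s$.

**Corollary 3.3** *Assume (H). There is a set $\mathcal N$ with $\dim\mathcal N\le m-1$ such that the following holds for every $p\notin\mathcal N$ and every open $U\subset\Omega$. If $V(\cdot,p)$ is $C^\infty$ (respectively, real analytic) on $U$, then $y_p$ exists and is $C^\infty$ (respectively, real analytic) on $U$, and $S(x,p)\subset\{y_p(x)\}$ for all $x\in U$.*

*Proof* For the $C^\infty$ case, take $\bigcup_{s\in\mathbb N}\bigcap_{k\in\mathbb N,\,k>s}\mathcal N(k,s)$.

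For the analytic case, fix $\eta\in(0,1/2)$, a rational closed cube $X\subset\Omega$, a unit cube $P_0$ and $M\in\mathbb N$. Put $\varepsilon_\nu=Me^{-\nu/M}$. Let $P$ consist of those $p\in P_0$ for which $u(\cdot,p)$ is within $\varepsilon_\nu$ of $\Pi_\nu$ on $X$ for all $\nu$.

For large $\nu$, apply Lemma 3.1 with $a=\varepsilon_\nu^\eta$ and $L=\varepsilon_\nu^{1-\eta}$. The upper limit of the exceptional sets has dimension at most $m-1+\eta+\eta/(1-\eta)$.

For $p\in P$ outside this upper limit, $\partial u(\cdot,p)$ lies within $C\varepsilon_\nu^\eta\dim\Pi_\nu$ of a polynomial mapping of degree at most $\nu$, for all large $\nu$. This bound decays geometrically. Hence $\partial u(\cdot,p)$ is single valued, and it is analytic in the interior of $X$ by Proposition 2.3(4).

Take the union of the exceptional sets over $X,P_0,M$, and then the intersection over a sequence $\eta\downarrow0$. By Proposition 2.3(4), an analytic function $V(\cdot,p)$ belongs locally to one of the classes considered. □

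Suppose that $g$ is $C^\infty$ and that the lower level infimum is attained. Then, for $p\notin\mathcal N$, the value is $C^\infty$ near a point if and only if the solution mapping is single valued and $C^\infty$ near that point. The bound $m-1$ is attained already for $g=0$ and a fixed polytope.

**Corollary 3.4** *Let $H:\Omega\rightrightarrows\mathbb R^m$ have nonempty compact convex values. Suppose that $h_H(\cdot,p)\in C^k(\Omega)$ for each $p$, with $k>n$. Then, for almost every $p$, the function $\langle p,\cdot\rangle$ has a unique maximizer $y_p(x)$ on $H(x)$ for every $x\in\Omega$, and $y_p\in C^s(\Omega)$ for all $s<(k-n)/2$. Moreover, there is a sequence $(p_i)$ of such directions with*

$$H(x)=\operatorname{cl}\operatorname{co}\{y_{p_i}(x):i\in\mathbb N\}\qquad\text{for all }x\in\Omega.$$

*Proof* Continuity of $h_H(\cdot,\pm e_l)$ gives (H) for $g=0$ and $Y=H$. Apply Theorem 3.2(2), and choose a dense sequence $(p_i)$ outside the exceptional set. The two sides of the last formula are compact convex sets whose support functions agree at every $p_i$. □

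## 4 Sharpness and exceptional directions

Both examples of this section use the same device. Let $w(x,\cdot)$ be a convex function on $\mathbb R$ that is affine near $\pm\infty$, with slopes $z_-<z_+$ there that do not depend on $x$. Suppose that its conjugate $w^*(x,\cdot)$ is at most $1$ on $[z_-,z_+]$. Put

$$H(x):=\{(z,t):z_-\le z\le z_+,\ w^*(x,z)\le t\le2\}. \tag{4.1}$$

This set is compact and convex, with nonempty interior. Its support function is

$$h_H(x,p)=\begin{cases}|p_2|\,w(x,p_1/|p_2|),&p_2<0,\\ \max\{p_1z_-,p_1z_+\}+2p_2,&p_2\ge0.\end{cases}$$

For $p=(q,-1)$, the first coordinates of the maximizers form the set $\partial w(x,q)$.

**Theorem 4.1** *Let $n\ge1$, $m\ge2$, $0\le s<k$ and $\varepsilon>0$, and put $\beta=(n+s)/(k-s)$. There are a uniformly bounded mapping $H:\mathbb R^n\rightrightarrows\mathbb R^m$ with nonempty compact convex values and a set $\mathcal B\subset\mathbb R^m$ with the following properties.*

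1. *The functions $h_H(\cdot,p)$, $|p|\le1$, are bounded in $C^k$.*
2. *$\dim\mathcal B\ge m-1+\min\{1,\beta\}-\varepsilon$. If $\beta>1$, then $\mathcal B$ has positive Lebesgue measure.*
3. *Take $g=0$ and $Y=H$. For each $p\in\mathcal B$ there is a point $\bar x$ at which the following holds. If $s=0$, then $S(\bar x,p)$ is not a singleton. If $s>0$, no polynomial mapping $\pi$ satisfies $S(x,p)\subset\pi(x)+O(|x-\bar x|^s)\mathbb B$ near $\bar x$.*

*For $m=1$, the same statements hold for a problem with a nonzero objective $g$, with $-V$ in place of $h_H$.*

*Proof* Let $B$ be a large integer and $\lambda=1/(2B)$. If $s=0$, put $a=1$. If $s>0$, let $a$ be the largest even integer smaller than $\lambda^{-s}$. Put

$$D=aB^n,\qquad \ell=\min\{1/D,\ a\lambda^k/2\}.$$

*Step 1: two trees.* Start with the cube $[0,1]^n$. Divide each cube into $B^n$ equal parts, and take as its children the cubes concentric with these parts and of half their side. The cubes $Q$ of generation $j$ have side $\lambda^j$.

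For $j\ge1$, let $\chi_Q$ be a translated and rescaled copy of one smooth function with values in $[0,1]$. We require that it equals $1$ on $Q$ and is supported in the concentric cube of side $\frac32\lambda^j$. The supports within one generation are disjoint. Each cube of generation $j$ contains a ball of radius $c\lambda^j$ that misses the supports belonging to its children.

Next start with the interval $[0,1]$. Divide each interval into $D$ equal parts, and take as its children the intervals concentric with these parts and of relative length $\ell$. Split the children into $B^n$ groups of $a$ intervals. If $a$ is even, make each group symmetric about the midpoint of the parent.

We assign $a^j$ intervals of generation $j$ to each cube of generation $j$. The root interval is assigned to the root cube. The $i$-th child of $Q$ receives the $i$-th group of children of every interval assigned to $Q$. Each interval is then assigned to exactly one cube.

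*Step 2: the convex family.* Let $\mu_Q$ be the uniform probability measure on the midpoints of the intervals assigned to $Q$, and put

$$w_Q(q):=\int\max\{q-t,0\}\,d\mu_Q(t).$$

If $Q$ is a child of a cube $Q^-$ of generation $j$, then

$$\sup_q|w_Q(q)-w_{Q^-}(q)|\le(\ell/a)^j. \tag{4.2}$$

For $a=1$, a single atom moves by at most $\ell^j$. For even $a$, each atom of mass $a^{-j}$ is replaced by a measure on its interval with the same mass and barycentre. This changes the function only on that interval, and by at most $a^{-j}\ell^j$. The intervals have disjoint interiors, so (4.2) follows.

Define

$$w(x,q):=w_{[0,1]^n}(q)+\sum_{Q\ne[0,1]^n}\big(w_Q(q)-w_{Q^-}(q)\big)\chi_Q(x).$$

The terms of generation $j+1$ have a sum whose $C^k$ norm in $x$ is at most $C(\ell/a)^j\lambda^{-jk}\le C2^{-j}$, uniformly in $q$.

For each $x$, the function $w(x,\cdot)$ is a convex combination of two functions $w_Q,w_{Q^-}$, or a uniform limit of functions $w_Q$. Thus it is convex, with slope $0$ on $(-\infty,0)$ and slope $1$ on $(1,\infty)$, and $0\le w^*\le1$ on $[0,1]$.

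*Step 3: the bad slopes.* Let $\mathcal C$ be the limit set of the intervals. Let $\mu$ be the probability measure on $\mathcal C$ that gives mass $D^{-j}$ to each interval of generation $j$. Every set of full $\mu$-measure has dimension at least $\log D/\log(1/\ell)$, by the mass distribution principle [14]. As $B\to\infty$,

$$\frac{\log D}{\log(1/\ell)}\longrightarrow\frac{n+s}{\max\{n+s,\,k-s\}}=\min\{1,\beta\}.$$

If $\beta>1$ and $B$ is large, then $\ell=1/D$ and $\mu$ is Lebesgue measure on $[0,1]$.

Let $q\in\mathcal C$ be neither an endpoint nor a midpoint of any of the intervals. The intervals containing $q$ are assigned to nested cubes $Q_j$, which shrink to a point $\bar x$.

If $a=1$, then $w(\bar x,\cdot)=\max\{\cdot-q,0\}$. Hence $\partial w(\bar x,q)=[0,1]$.

Let $a$ be even, and put $z_j:=w_{Q_j}'(q)\in a^{-j}\mathbb Z$. Let $\nu_i\in\{0,\dots,a-1\}$ be the position, counted from the left within its group, of the interval of generation $i$ containing $q$. Then

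$$z_j\to\sum_{i\ge1}\nu_ia^{-i}.$$

Under $\mu$, the digits $\nu_i$ are independent and uniformly distributed. For $\mu$-almost every $q$, the limit is therefore irrational, and $(z_j)$ is not eventually constant. Hence

$$|z_{j+1}-z_j|\ge a^{-j-1}\qquad\text{for infinitely many }j. \tag{4.3}$$

Suppose that $\partial w(x,q)\subset\pi(x)+O(|x-\bar x|^s)\mathbb B$ for a polynomial $\pi$. On a ball of radius $c\lambda^j$ in $Q_j$, we have $w(x,\cdot)=w_{Q_j}$, and so $\pi-z_j=O(\lambda^{js})$ there. Proposition 2.3(1) gives $\pi(\bar x)-z_j=O(\lambda^{js})$. This contradicts (4.3), because $a<\lambda^{-s}$.

*Step 4: conclusion.* For $m=1$, take $g=w^*$ and $Y(x)=[0,1]$, so that $-V=w$.

For $m\ge2$, take the product of the mapping (4.1) with $\{0\}\subset\mathbb R^{m-2}$. Let $\mathcal B$ consist of the vectors $(\tau q,-\tau,p')$ with $\tau>0$, $p'\in\mathbb R^{m-2}$ and $q$ as in Step 3. This set is a diffeomorphic image of the product of the set of these $q$ with an open subset of $\mathbb R^{m-1}$. Statement 2 follows for large $B$. □

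We now turn to selections through a prescribed point. Here additional smoothness of the support function gives no gain beyond first order.

**Theorem 4.2** *Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. There is a mapping $H:\mathbb R\rightrightarrows\mathbb R^2$, whose values are compact convex sets with nonempty interior, with the following properties.*

1. *The functions $h_H(\cdot,p)$, $|p|\le1$, extend to entire functions that are uniformly bounded on bounded subsets of $\mathbb C$.*
2. *For each $j\in\mathbb N$ there is a point of $H(0)$ such that every selection passing through it at $x=0$, and differentiable at $0$, has a derivative of norm at least $j$. Hence there is no representation $H(x)=\{\phi(x,v):v\in U\}$ near $0$ with $U$ compact and $\partial_x\phi$ continuous.*
3. *There is $\bar y\in H(0)$ such that no selection has the form $\bar y+xA+O(|x|\omega(|x|))$ near $0$, for any $A\in\mathbb R^2$.*

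*Proof* Put $\ell_1=1/2$. Given $\ell_j$, put $\delta_j=\exp(-\ell_j^{-2})$, choose $x_j\in(0,\ell_j]$ with $\omega(x_j)\le\delta_j$, and put $\ell_{j+1}=x_j/2$. Then $\sum_j\ell_j\le1$ and $\sum_{i>j}\ell_i\le x_j$.

Let $\theta_j(x)=\sin(x/\ell_j)$, and let $\kappa_j$ be the projection of $\mathbb R$ onto $[-\delta_j,\delta_j]$. Define

$$\begin{aligned}w(x,q)&:=\sum_j\ell_j\Big[\frac{1+\theta_j(x)}2|q-\delta_j|+\frac{1-\theta_j(x)}2|q+\delta_j|\Big]\\&=\sum_j\ell_j\big[\max\{|q|,\delta_j\}-\theta_j(x)\kappa_j(q)\big].\end{aligned}$$

This function is convex in $q$. Its slopes near $\pm\infty$ are $\pm\sum_j\ell_j$, and $w^*\le1$ between them. Let $H$ be given by (4.1). For complex $x$, we have $\delta_j|\theta_j(x)|\le\exp(|x|^2/4)$. This proves statement 1.

Every selection $(z(x),t(x))$ of $H$ satisfies

$$t(x)-qz(x)+w(x,q)\ge0\qquad\text{for all }x,q. \tag{4.4}$$

The function $w(0,\cdot)$ is affine on $[\delta_{j+1},\delta_j]$. So there is a point of $H(0)$ for which (4.4) is an equality at $x=0$ for all $q$ in this interval. For a selection through that point which is differentiable at $0$, the left side of (4.4) has derivative zero at $x=0$. That is,

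$$t'(0)-qz'(0)-jq-\sum_{i>j}\delta_i=0\qquad\text{for all }q\in[\delta_{j+1},\delta_j].$$

Thus $z'(0)=-j$, which proves statement 2.

The value $w(x,0)$ does not depend on $x$, and $\bar y:=(0,-w(0,0))$ belongs to $H(0)$. Suppose that a selection as in statement 3 exists. Taking $q=0$ in (4.4) gives $t(x)\ge t(0)$. Hence $t'(0)=0$, and

$$t(x)-t(0)\le C|x|\omega(|x|),\qquad |z(x)|\le C|x|.$$

The formula for $w$ gives

$$w(x,\pm\delta_j)-w(x,0)\le\delta_j\sum_{i>j}\ell_i\mp\delta_j\sum_{i\le j}\ell_i\theta_i(x).$$

Insert $x=x_j$ and $q=\pm\delta_j$ into (4.4), and divide by $\delta_j$. For large $j$, we obtain

$$\Big|z(x_j)+\sum_{i\le j}\ell_i\sin(x_j/\ell_i)\Big|\le(C+1)x_j.$$

Each term of the sum is at least $x_j/2$. So $j/2\le2C+1$ for all large $j$, which is impossible. □

For $\omega(t)=t$, no selection through $\bar y$ is twice differentiable at $0$. The next proposition shows that statement 3 is optimal.

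**Proposition 4.3** *Let $H$ have compact convex values with nonempty interior, and let $\nabla_xh_H$ exist and be jointly continuous in $(x,p)$. Then every point $(\bar x,\bar y)$ of the graph of $H$ lies on a $C^1$ selection defined near $\bar x$.*

*Proof* Write $h=h_H$, and let $\mathcal K$ be the normal cone to $H(\bar x)$ at $\bar y$. For $p,q\in\mathcal K$, the nonnegative function $h(\cdot,p)+h(\cdot,q)-h(\cdot,p+q)$ vanishes at $\bar x$, and so does its gradient. Hence $\nabla_xh(\bar x,\cdot)$ is additive and positively homogeneous on $\mathcal K$. It therefore equals $p\mapsto A^\top p$ on $\mathcal K$, for some matrix $A$.

We claim that

$$d(\xi):=\operatorname{dist}\big(\bar y+A\xi,H(\bar x+\xi)\big)=\max_{|p|\le1}\big[\langle p,\bar y+A\xi\rangle-h(\bar x+\xi,p)\big]$$

is $o(|\xi|)$. Let $\xi_i\to0$, and let corresponding maximizers $p_i$ converge to $p$. Since $d\ge0$, we have $p\in\mathcal K$. Therefore

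$$d(\xi_i)\le\langle A^\top p_i-\nabla_xh(\bar x,p_i),\xi_i\rangle+o(|\xi_i|)=o(|\xi_i|),$$

which proves the claim.

Choose a ball $B(c,\varrho)$ contained in $H(x)$ for all $x$ near $\bar x$. Choose a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and $d(\xi)\le|\xi|\omega(|\xi|)$ near $0$. The function $e(\xi):=\varrho^{-1}\int_0^{2|\xi|}\omega$ is $C^1$, vanishes at $0$, and satisfies $d\le\varrho e$. By convexity,

$$\frac{\bar y+A\xi+e(\xi)c}{1+e(\xi)}\in H(\bar x+\xi).$$

This is the required selection. □

## 5 Application

We return to $(P_p)$. Assume (H), and assume that $Y(x)$ is closed and $g(x,\cdot)$ is lower semicontinuous for each $x$. Let $f$ and $F=(F_1,\dots,F_l)$ be of class $C^2$.

To allow several global lower level solutions, we localize. For a closed box $W\subset\mathbb R^m$ with rational vertices, let $V_W$ and $S_W$ be the value function and the solution mapping of the lower level problem on $Y(x)\cap W$.

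Fix $k>n+4$. At a feasible point $(\bar x,\bar y)$ of $(P_p)$, we use the following assumption.

**(A)** There is a rational box $W$ with $\bar y\in\operatorname{int}W$ such that $V_W(\cdot,p)$ is finite near $\bar x$ and has an approximation $T_0$ of order $k$ at $\bar x$. Moreover, near $\bar x$,

$$V(x,p)=\min\{V_W(x,p),V_1(x),\dots,V_\nu(x)\},$$

where $V_j(x)=T_j(x)+o(|x-\bar x|^2)$ with polynomials $T_j$. The case $\nu=0$ is allowed.

The functions $V_j$ represent competing lower level branches. If $V(\cdot,p)$ itself has an approximation of order $k$ at $\bar x$, then (A) holds with $\nu=0$ and a large box.

**Theorem 5.1** *Under the assumptions of this section, there is a null set of perturbations, depending only on $g$, $G$ and $k$, such that the following holds for every other $p$ and every feasible point $(\bar x,\bar y)$ satisfying (A).*

*There is a polynomial mapping $\pi$ of degree at most $2$, with $\pi(\bar x)=\bar y$, such that*

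$$\emptyset\ne S_W(x,p)\subset\pi(x)+o(|x-\bar x|^2)\mathbb B\qquad\text{near }\bar x. \tag{5.1}$$

*Define*

$$\theta_0(x):=f(x,\pi(x))-f(\bar x,\bar y),\qquad\theta_i(x):=F_i(x,\pi(x)),\qquad\theta_{l+j}:=T_0-T_j,$$

*for $1\le i\le l$ and $1\le j\le\nu$. Put $I:=\{i:\theta_i(\bar x)=0\}$ and*

$$\Lambda:=\Big\{\lambda\in\mathbb R^I_+:\sum_i\lambda_i=1,\ \sum_i\lambda_i\nabla\theta_i(\bar x)=0\Big\},\qquad \mathcal Q(\xi):=\sup_{\lambda\in\Lambda}\sum_i\lambda_i\langle\nabla^2\theta_i(\bar x)\xi,\xi\rangle,$$

*with $\sup\emptyset=-\infty$. Call $\xi$ critical if $\langle\nabla\theta_i(\bar x),\xi\rangle\le0$ for all $i\in I$.*

1. *If $(\bar x,\bar y)$ is a local optimal solution of $(P_p)$, then $\Lambda\ne\emptyset$ and $\mathcal Q(\xi)\ge0$ for all critical $\xi$.*
2. *If $\mathcal Q(\xi)>0$ for all critical $\xi\ne0$, then $(\bar x,\bar y)$ is a strict local optimal solution of $(P_p)$.*

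*Proof* Consider all pairs of a rational box $W$ and a rational open ball in $\Omega$ on which $Y(x)\cap W\neq\emptyset$. Apply Theorem 3.2 with $s=2$ to each of these countably many problems. The exceptional sets are null, because $k>n+4$.

Truncating the polynomial in (3.4) at degree $2$ gives (5.1). The sets $S_W(x,p)$ are nonempty by compactness and lower semicontinuity. Since $\bar y\in S_W(\bar x,p)$, we have $\pi(\bar x)=\bar y$.

Near $(\bar x,\bar y)$, a pair $(x,y)$ is feasible if and only if

$$y\in S_W(x,p),\qquad F(x,y)\le0,\qquad V_W(x,p)-V_j(x)\le0\quad(1\le j\le\nu).$$

For $y\in S_W(x,p)$, the objective increment and these constraint functions equal the corresponding $\theta_i(x)$ up to $o(|x-\bar x|^2)$. The rest is the classical argument for smooth programs [8].

For statement 1, let $\xi$ be critical with $\mathcal Q(\xi)<0$. If $\Lambda=\emptyset$, take $\xi=0$. By linear programming duality, there is $\zeta$ with

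$$\langle\nabla\theta_i(\bar x),\zeta\rangle+\tfrac12\langle\nabla^2\theta_i(\bar x)\xi,\xi\rangle<0\qquad\text{for all }i\in I.$$

For $x_t=\bar x+t\xi+t^2\zeta$ and small $t>0$, we get $\theta_i(x_t)\le-ct^2$ for all $i\in I$, with some $c>0$. The other functions $\theta_i$ stay below a negative constant. Any $y_t\in S_W(x_t,p)$ then gives a feasible point with a smaller objective value. These points tend to $(\bar x,\bar y)$, which is a contradiction.

For statement 2, suppose that feasible points $(x_j,y_j)\ne(\bar x,\bar y)$ tend to $(\bar x,\bar y)$ and satisfy $f(x_j,y_j)\le f(\bar x,\bar y)$. Since $S_W(\bar x,p)=\{\bar y\}$, we have $t_j:=|x_j-\bar x|>0$ for large $j$. We may assume that $(x_j-\bar x)/t_j\to\xi$.

Then $\theta_i(x_j)\le o(t_j^2)$ for $i\in I$. Hence $\xi$ is a nonzero critical direction. Multiplying by any $\lambda\in\Lambda$, summing and dividing by $t_j^2$ gives $\mathcal Q(\xi)\le0$. This contradicts the assumption. □

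**Remark 5.2** If the approximations of $V_W$ are uniform for perturbations near $p$, Theorem 3.2(3) expresses $\pi$ through optimal values alone:

$$\nabla\pi(\bar x)=-\nabla_p\nabla_xV_W(\bar x,p),\qquad\nabla^2\pi(\bar x)=-\nabla_p\nabla_x^2V_W(\bar x,p).$$

The derivatives in $x$ are those of the approximating polynomials. For $g=0$ and $Y(x)\subset W$ near $\bar x$, they are, up to sign, derivatives of the support function of the feasible set mapping.

**Remark 5.3** The number $n+4$ cannot be lowered in (5.1). If $k<n+4$, choose $s>0$ with $(k-n)/2<s<\min\{2,k\}$. Theorem 4.1 then gives a problem with a $C^k$ value function for which, for a set of $p$ of positive measure, (5.1) fails at some point.

## 6 Conclusion

Under assumption (H), and for almost every linear perturbation, smoothness of the lower level value implies smoothness of the lower level solution at every parameter where the value is smooth. An approximation of order $k>n$ of the value yields approximations of all orders below $(k-n)/2$ of the solution. The bound $m-1+(n+s)/(k-s)$ on the dimension of the exceptional perturbations is sharp. With approximations of order $k>n+4$, this leads to no-gap second order conditions for the bilevel problem without a lower level constraint qualification.

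At exceptional directions, a smooth support function of a mapping with full-dimensional compact convex values guarantees a $C^1$ selection through each point, but no prescribed modulus of continuity for its derivative. Inclusion constraints with smooth support functions are therefore not always smoothly parametrizable.

We have not decided the endpoint $s=(k-n)/2$. Our results also say nothing at points where neither the value nor a localized value has a polynomial approximation of sufficiently high order.
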